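\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amsthm,amssymb,array}
\usepackage[font={small}]{caption}
\usepackage[hidelinks]{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Lap}{Lap}
\DeclareMathOperator{\Geo}{Geo}
\DeclareMathOperator{\SW}{SW}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{A Stopped Random Walk for Differential Privacy:\\
A Short Route to Nearly Optimal Infinitely Divisible Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

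\begin{document}
\maketitle

\begin{abstract}
Infinitely divisible noise lets any number of parties share the task of making a sum differentially private. Harrison and Manurangsi~\cite{HM25} proved that such noise can match the optimal mean squared error (MSE) in the high $\eps$ regime. For sensitivity $\Delta$, they obtain $O(\Delta^2e^{-2\eps/3})$ over the reals and $O(\min\{\Delta^3e^{-\eps},\Delta^2e^{-2\eps/3}\})$ over the integers, in the latter case with the optimal leading constant as $\eps\to\infty$. Their proof builds a multi-scale distribution and then transforms it once for each setting.

We obtain all of these bounds, for every $\eps\ge1$, from one construction: start at a Laplace sample and take a geometric number of uniform steps in $[-\Delta,\Delta]$. The geometric distribution does both jobs. Because it is infinitely divisible, so is the noise. Because it is memoryless, the density of the noise at each point is at least a fixed multiple of its average over the points within distance $\Delta$, and this gives privacy.
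\end{abstract}

\section{Introduction}

Differential privacy (DP) limits how much one record can influence the output of an algorithm. This paper concerns its pure form.

\begin{definition}[\cite{DMNS06}]
A randomized mechanism $M$ is \emph{$\eps$-DP} if $\Pr[M(D)\in A]\le e^\eps\Pr[M(D')\in A]$ whenever $A$ is a measurable set of outputs and the datasets $D,D'$ differ in one entry.
\end{definition}

We take $\eps\ge1$ throughout, and answer a query $q$ of sensitivity $\Delta$ by releasing $q(D)+Z$, where the law of $Z$ depends only on $\eps$ and $\Delta$. The goal is a small mean squared error (MSE) $\E[Z^2]$. The best possible noise is the staircase distribution~\cite{GV14,GV16}. Its MSE is $O(\Delta^2e^{-2\eps/3})$ for real-valued queries and $O(\min\{\Delta^3e^{-\eps},\Delta^2e^{-2\eps/3}\})$ for integer-valued ones.

When no single party is trusted to draw $Z$, one wants it to be \emph{infinitely divisible}: for every $n$, it should be distributed as a sum of $n$ i.i.d.\ shares, which must be integers in the discrete setting. The staircase distribution lacks this property. The main result of Harrison and Manurangsi~\cite{HM25} is that the same error bounds can nevertheless be met by infinitely divisible noise. We give a simpler proof of that result.

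\subsection{Related work}

Laplace noise~\cite{DMNS06} and its discrete version~\cite{GRS12} are infinitely divisible, and have long been used in distributed protocols (e.g.~\cite{BBGN20}). Pagh and Stausholm~\cite{PS22} found the first infinitely divisible noise for real-valued queries whose MSE decays exponentially in $\eps$. Their Arete distribution adds a narrow Laplace variable to a difference of gamma variables, and they bound its MSE by $O(\Delta^2e^{-\eps/4})$.

To our knowledge, the only earlier proofs of the optimal bounds are those of~\cite{HM25}, whose arXiv numbering we follow. The shortest route there uses three distributions, each with its own brief privacy argument. The first is the multi-scale discrete Laplace (MSDLap) distribution $\sum_{i=1}^\Delta iX_i$, which has one discrete Laplace variable for each possible shift. The other two, one on $\Z$ and one on $\R$, put an MSDLap variable on a grid and add Laplace noise. They are analyzed by rounding the shift to the grid, dividing the privacy budget between the rounded shift and the remainder, and recombining the two with the triangle inequality for max divergence.

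Several of our ingredients are borrowed. The plan of adding a narrow Laplace variable to one that is only rarely large comes from~\cite{PS22,HM25}. The sampler in~\cite[Section~5]{HM25} also draws a total count of jumps before choosing their sizes, though for speed rather than for the privacy analysis. That geometric sums are infinitely divisible is classical~\cite{SvH04}, and identity~\eqref{eq:renewal} below is the usual one-step equation for a killed random walk~\cite{LL10}. Geometric stopping has been used in DP for a different purpose, private selection, by Liu and Talwar~\cite{LT19}.

\subsection{Our contributions}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|l|}
\hline
Setting & MSE & In \cite{HM25} & Here\\
\hline
Continuous & $O(\Delta^2e^{-2\eps/3})$ & Thms.~16, 21 & Theorem~\ref{thm:main}\\
\hline
Discrete & $O(\min\{\Delta^3e^{-\eps},\Delta^2e^{-2\eps/3}\})$ & Thms.~16, 18, Cor.~19 & Theorem~\ref{thm:main}\\
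\hline
Discrete, $\eps\to\infty$ & $(1+o(1))\cdot{}$optimum & Thm.~16, Cor.~17, Obs.~35 & Corollary~\ref{cor:constant}\\
\hline
\end{tabular}
\caption{The guarantees for infinitely divisible $\eps$-DP noise, and where they are proved. Here all three rows come from the same construction with the same choice of parameters.}
\label{tab:summary}
\end{table}

In Section~\ref{sec:walk}, we define the stopped-walk mechanism and prove the bounds in Table~\ref{tab:summary}. What is new is to read the one-step equation of the walk as a privacy guarantee. It handles all shifts together, so the proof has no multi-scale sum, grid, rounding or division of the budget. It also reads the same on $\Z$ and on $\R$, so no transformation between the two is needed. The only inputs are the textbook facts listed in Section~\ref{sec:prelim}.

In Section~\ref{sec:constant}, we read off the optimal constant from the same variance formula. A two-line lower bound for all integer-valued noise replaces the estimate of the staircase variance in~\cite{HM25}.

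Our noise differs from theirs, so we reprove their existence results, and not their statements about particular distributions.

\section{Preliminaries}\label{sec:prelim}

Let $\G$ be either $\Z$ or $\R$, and let $\Delta\in\G$ be positive. On $\Z$, integrals denote sums, densities are probability mass functions, and the size $|\cdot|$ of a set is its cardinality. On $\R$, size is length. We write
\[
I=\G\cap[-\Delta,\Delta],\qquad I_+=\G\cap[0,\Delta].
\]
In both settings, $|I|\le3\Delta$ and $\int_Iw^2\dd w\le2\Delta^3$. All constants in $O(\cdot)$ are absolute.

\paragraph{Distributions.} We use two standard families, where $p\in[0,1)$ and $r>0$.
\begin{itemize}
\item The geometric distribution $\Geo(p)$ gives mass $(1-p)p^k$ to $k=0,1,2,\dots$, so that $p$ is the probability of \emph{continuing}. Its mean is $p/(1-p)$. It is the law of a sum of $n$ i.i.d.\ negative binomial variables, each with generating function $\big(\frac{1-p}{1-pz}\big)^{1/n}$.

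\item The Laplace distribution $\Lap(r)$ on $\G$ has density $g(x)\propto e^{-|x|/r}$. In particular,
\begin{equation}\label{eq:smooth}
g(x+t)\ge e^{-|t|/r}g(x)\qquad\text{for all }x,t\in\G.
\end{equation}
It is the difference of two i.i.d.\ exponential (on $\R$) or geometric (on $\Z$) variables. Splitting these into gamma or negative binomial parts shows that it is infinitely divisible. Its variance is $2r^2$ on $\R$ and $1/(\cosh(1/r)-1)$ on $\Z$. Since $\cosh a-1\ge a^2/2+a^4/24$,
\begin{equation}\label{eq:lapvar}
\Var(\Lap(r))\le2r^2\ \text{ in both settings},\qquad\Var(\Lap(r))\le24r^4\ \text{ on }\Z.
\end{equation}
\end{itemize}

\paragraph{Differential privacy.} We call a noise distribution on $\G$ \emph{$\eps$-DP for sensitivity $\Delta$} if adding it is $\eps$-DP for every $\G$-valued query that changes by at most $\Delta$ when one entry changes. For noise with density $f$, it suffices that
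\begin{equation}\label{eq:dp}
f(x)\ge e^{-\eps}f(x+\xi)\qquad\text{for all }x\in\G,\ \xi\in I,
\end{equation}
as one sees by integrating over a set of outputs. On $\Z$, single outputs show that \eqref{eq:dp} is also necessary.

\section{The stopped-walk mechanism}\label{sec:walk}

Our noise is the final position of a random walk that starts at a Laplace sample and, before each step, stops with probability $1-p$.

\begin{definition}\label{def:sw}
The \emph{stopped-walk distribution} $\SW(r,p)$ is the law of
\[
Z=Y+W_1+\dots+W_N,
\]
where $Y\sim\Lap(r)$, $N\sim\Geo(p)$, each $W_j$ is uniform on $I$, and all of these are independent.
\end{definition}

\begin{observation}\label{obs:id}
$\SW(r,p)$ is symmetric about $0$ and infinitely divisible, with shares in $\G$.
\end{observation}

\begin{proof}
Symmetry is inherited from $Y$ and the steps. Split $Y$ and $N$ into i.i.d.\ parts $Y_1,\dots,Y_n$ and $N_1,\dots,N_n$, and let the $i$th share be $Y_i$ plus $N_i$ fresh uniform steps. The shares are i.i.d., and their sum is $Y$ plus $N$ independent uniform steps.
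\end{proof}

We can now state the main theorem.

\begin{theorem}\label{thm:main}
For every $\eps\ge1$ and every positive $\Delta\in\G$, there is a zero-mean, infinitely divisible noise distribution on $\G$ that is $\eps$-DP for sensitivity $\Delta$ and has MSE
\[
O\big(\Delta^2e^{-2\eps/3}\big)\ \text{ if }\G=\R,\qquad
O\big(\min\{\Delta^3e^{-\eps},\Delta^2e^{-2\eps/3}\}\big)\ \text{ if }\G=\Z.
\]
\end{theorem}

The idea is easiest to see on $\Z$. A walk standing at $x+\xi$ moves next to $x$ with probability $p/|I|$, and is then just as likely to stop as it was before. So the output $x$ is at least $p/|I|$ times as likely as the output $x+\xi$. The Laplace start lets us count about $r$ neighbors of $x+\xi$ as well.

\begin{proof}
If $\eps<4$, use $\Lap(\Delta)=\SW(\Delta,0)$. It is $1$-DP by \eqref{eq:smooth}, and its MSE is at most $2\Delta^2$, which is of the claimed order. If $\eps\ge4$, use $\SW(r,p)$ with
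\[
r=\Delta e^{-\eps/3},\qquad m=\int_{I_+}e^{-t/r}\dd t,\qquad p=\frac{e^{-\eps}|I|}{m}.
\]
We have $m\ge r(1-e^{-\Delta/r})\ge r/2$, because a left Riemann sum of a decreasing function is at least its integral. Hence $p\le6e^{-2\eps/3}<1/2$. By Observation~\ref{obs:id}, only privacy and accuracy remain.

\medskip
\emph{(Privacy)} Let $S=W_1+\dots+W_N$. The density of $Z$ is $f(x)=\E[g(x-S)]$. As an average of translates of $g$, it also satisfies \eqref{eq:smooth}. Conditioned on $N\ge1$, the variable $N-1$ is again $\Geo(p)$, so $Z$ is then distributed as a copy of $Z$ plus one independent step. Since $I=-I$, this says that
\begin{equation}\label{eq:renewal}
f(x)=(1-p)\,g(x)+\frac p{|I|}\int_If(x+w)\dd w.
\end{equation}
Fix $\xi\in I$. As $f$ is even, we may assume $\xi\le0$, so that $\xi+I_+\subseteq I$. Keeping only this part of the integral in \eqref{eq:renewal}, and then applying \eqref{eq:smooth} to $f$, gives \eqref{eq:dp}:
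\[
f(x)\ \ge\ \frac p{|I|}\int_{I_+}f(x+\xi+t)\dd t\ \ge\ \frac{pm}{|I|}\,f(x+\xi)\ =\ e^{-\eps}f(x+\xi).
\]

\emph{(Accuracy)} The claimed bounds are $O(r^2)$ on $\R$ and $O(\min\{r^3,r^2\})$ on $\Z$. Since $Y$ and the steps are independent with mean zero,
\begin{equation}\label{eq:mse}
\E[Z^2]=\Var(Y)+\E[N]\,\E[W_1^2]=\Var(Y)+\frac{e^{-\eps}}{(1-p)\,m}\int_Iw^2\dd w\ \le\ \Var(Y)+\frac{4r^3}m.
\end{equation}
By \eqref{eq:lapvar} and $m\ge r/2$, this is at most $10r^2$. On $\Z$, the term $t=0$ shows that $m\ge1$, so it is also at most $24r^4+4r^3$. The latter is at most $28r^3$ whenever $r^3\le r^2$.
\end{proof}

\begin{remark}
In \cite[Theorem~18]{HM25}, the discrete bound is stated as $O\big(k^2+\Delta^3e^{-\eps}/(k+1)\big)$ for each $k\in\{0,\dots,\Delta\}$. Theorem~\ref{thm:main} gives this for all $k$ at once. Indeed, with $r=\Delta e^{-\eps/3}$, the quantity $k^2+r^3/(k+1)$ equals $r^3$ if $k=0$, is at least $r^2/2$ if $1\le k<r$, and is at least $r^2$ if $k\ge r$.
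\end{remark}

\subsection{The optimal constant in the discrete setting}\label{sec:constant}

With no change of parameters, the same noise is optimal to first order as $\eps$ grows.

\begin{corollary}\label{cor:constant}
Fix $\Delta\in\N$, let $\eps\to\infty$, and put $K=e^{-\eps}\sum_{w=-\Delta}^{\Delta}w^2=\frac13\Delta(\Delta+1)(2\Delta+1)e^{-\eps}$. The discrete noise constructed for Theorem~\ref{thm:main} has MSE $(1+o(1))K$. So does the best integer-valued noise that is $\eps$-DP for sensitivity $\Delta$, infinitely divisible or not.
\end{corollary}

\begin{proof}
In \eqref{eq:mse} we have $p\to0$, $m\ge1$ and $\Var(Y)\le24\Delta^4e^{-4\eps/3}=o(K)$, so $\E[Z^2]\le(1+o(1))K$.

Conversely, let any such integer-valued noise have mass function $h$ and MSE $V$. Then $V\ge1-h(0)$, and \eqref{eq:dp} gives $h(w)\ge e^{-\eps}h(0)$ for $w\in I$. Hence $V\ge Kh(0)\ge K(1-V)$, so $V\ge K/(1+K)=(1-o(1))K$.
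\end{proof}

The best such noise is the discrete staircase~\cite{GV16}. The ratio of our MSE to that of the staircase therefore tends to $1$, which is the guarantee of \cite[Corollary~17]{HM25}.

\section{Conclusion}

A geometrically stopped walk gives infinitely divisible noise with order-optimal MSE on both $\Z$ and $\R$, by a single argument. The shuffle-model protocol of \cite[Section~6]{HM25} uses its noise only through the properties in Theorem~\ref{thm:main}, so the stopped walk can be substituted there.

The shares are also simple to describe. Whatever the value of $\Delta$, each of the $n$ parties draws two variables for $Y_i$, one for $N_i$, and on average fewer than $1/n$ uniform steps.

\subsection{Open questions}

We have counted draws from standard distributions, whereas \cite{HM25} also give an exact finite-precision sampler for their noise. It would be useful to have one for the stopped walk. They also ask how close infinitely divisible noise can come to the constant of the \emph{continuous} staircase, which we do not settle. Identity~\eqref{eq:renewal} holds for any starting density $g$, so a natural next step is to optimize over $g$.

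\end{document}
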